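\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof for the Ergodic Linear-Quadratic Control Problem of Stochastic Mean-Field Systems with Periodic Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Wu and Zhang on ergodic linear-quadratic control of mean-field stochastic differential equations. As in their work, the coefficients are deterministic, bounded and periodic, the weights satisfy a uniform positivity condition, the system is mean-square stabilizable, and the controls are periodic stabilizing affine feedbacks. We first solve the periodic Riccati equations and derive one completion-of-squares identity. Applied to an auxiliary system without control, this identity shows that the closed-loop flow of laws contracts, which gives the periodic measure. Applied to the original system, it gives the value and describes all optimal feedbacks through that measure. A scalar example closes the paper.
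\end{abstract}

\section{Introduction}

The solution of linear-quadratic (LQ) control problems by Riccati equations is due to Kalman \cite{Ka} for deterministic systems and to Wonham \cite{Wo} for stochastic ones. For mean-field systems, Yong \cite{Yo} showed in 2013 that the mean of the state and the deviation from it should be treated separately, each with its own Riccati equation. Huang, Li and Yong \cite{HLY} carried this over to an infinite horizon in 2015.

For ergodic costs and constant coefficients, Mei, Wei and Yong \cite{MWY} used invariant measures in 2021, and Bayraktar and Jian \cite{BJ} treated mean-field systems by a Bellman equation in 2025. Without mean-field terms, time-varying coefficients were considered by Da Prato and Ichikawa \cite{DI}, and random coefficients recently by Wu and Zhang \cite{WZ2} and by Lin and Touzi \cite{LT}.

In the periodic setting, Sun and Yong \cite{SY} solved the Riccati equation in their 2024 study of the turnpike property. Sun, Yuan and Zhang \cite{SYZ} extended this study to mean-field systems, and solved a periodic control problem that gives the turnpike limit. The result that concerns us is \cite[Theorem 4.6]{WZ}. Under assumptions (A1)--(A3) below, it gives the optimal ergodic cost over periodic stabilizing affine feedbacks, and describes the optimal ones through periodic measures.

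The proof in \cite{WZ} starts with moment and perturbation estimates obtained by stochastic variation of constants. It constructs the periodic measures from transition probabilities, using Kantorovich duality and the Feller property. It then reduces the cost to a single period, quotes the Riccati theory of \cite{SY}, and completes the square.

We complete the square first, and use the resulting identity \eqref{id} twice. The difference of two closed-loop solutions is itself the state of an LQ problem satisfying (A1)--(A3), one in which the control has no effect. For that problem \eqref{id} is a Lyapunov equality, so Gronwall's inequality and Banach's theorem give the periodic measure. For the original problem, we integrate \eqref{id} and divide by the horizon. These two uses replace the estimates, the analysis of transition probabilities and the preliminary reduction to one period. We also prove the Riccati result instead of quoting it. Beyond basic facts on ordinary and linear stochastic differential equations, we use only the completeness of the Wasserstein space.

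The theorem belongs to \cite{WZ} and the tools are classical; our contribution is the shorter route. The splitting of the state is from \cite{Yo}. The monotone finite-horizon approximation of the Riccati equation goes back to \cite{Ka,Wo}, and its periodic form appears in \cite{SY,SYZ}. The periodic linear equation is solved essentially as in \cite{WZ}. Quadratic Lyapunov functions for such systems are used in \cite{HLY,SY}. Verification on a finite horizon is standard in ergodic control (see \cite{BJ,LT}), as is the coupling of two solutions by the same noise.

Section 2 states the problem, solves the Riccati equations and proves the identity. Section 3 constructs the periodic measure, Section 4 proves the theorem, and Section 5 works out an example.

\section{Notation, control problem and a basic identity}

Let $W$ be a standard one-dimensional Brownian motion, and fix $\tau>0$. We write $\mathscr B_\tau$ for the bounded measurable $\tau$-periodic functions on $[0,\infty)$, and $\mathscr D_\tau$ for the Lipschitz ones. Essentially bounded coefficients are covered by changing them on a null set. Differential equations hold for almost every $t$, and we often omit the time argument. For a symmetric matrix $M$ we put $M[z]=\ip{Mz}{z}$.

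The state $X$ in $\R^n$ and the control $u$ in $\R^m$ are related by
\begin{equation}\label{state}
\d X=(AX+\ol A\,\E X+Bu+\ol B\,\E u+b)\,\d t+(CX+\ol C\,\E X+Du+\ol D\,\E u+\sigma)\,\d W .
\end{equation}
With symmetric $Q,\ol Q,R,\ol R$, the running cost is
\[
F=Q[X]+2\ip{SX}{u}+R[u]+2\ip qX+2\ip\rho u+\ol Q[\E X]+2\ip{\ol S\,\E X}{\E u}+\ol R[\E u].
\]
For $X_0=x\in\R^n$ we set
\[
J_T(x,u)=\E\int_0^TF_t\,\d t,\qquad \mathcal E(x,u)=\liminf_{T\to\infty}\frac1TJ_T(x,u).
\]
A hat denotes the sum of a coefficient and its barred version, as in $\wh A=A+\ol A$ or $\wh\Theta=\Theta+\ol\Theta$.

\begin{definition}
A function $\Theta\in\mathscr B_\tau$ with values in $\R^{m\times n}$ is a \emph{stabilizer} of $[A,C;B,D]$ if the solution of
\[
\d\Phi=(A+B\Theta)\Phi\,\d t+(C+D\Theta)\Phi\,\d W,\qquad\Phi_0=I,
\]
satisfies $\E|\Phi_t|^2\le Ke^{-\lambda t}$ for some $K,\lambda>0$ and all $t\ge0$.
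\end{definition}

\begin{assumption}
\textbf{(A1)} All coefficients of \eqref{state} and of $F$ are deterministic and lie in $\mathscr B_\tau$.\\
\textbf{(A2)} For some $\alpha>0$, each of $R$, $\wh R$, $Q-S^\top R^{-1}S$ and $\wh Q-\wh S^\top\wh R^{-1}\wh S$ is at least $\alpha I$.\\
\textbf{(A3)} Each of $[A,C;B,D]$ and $[\wh A,0;\wh B,0]$ has a stabilizer.
\end{assumption}

Let $\mathbb U$ be the set of triples $(\Theta,\ol\Theta,v)$ in $\mathscr B_\tau$ such that $\Theta$ stabilizes $[A,C;B,D]$ and $\wh\Theta$ stabilizes $[\wh A,0;\wh B,0]$. Each triple defines the closed-loop control
\begin{equation}\label{feedback}
u=\Theta X+\ol\Theta\,\E X+v .
\end{equation}

\medskip\noindent\textbf{Problem (CL-MFLQE).} Minimize $\mathcal E(x,u)$ over the controls \eqref{feedback} with $(\Theta,\ol\Theta,v)\in\mathbb U$. The infimum is denoted by $V(x)$.
\medskip

Put $Y=\E X$, $Z=X-Y$, $a=\E u$ and $w=u-a$. Then \eqref{state} and the mean cost split as
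\begin{gather}
\dot Y=\wh AY+\wh Ba+b,\qquad
\d Z=(AZ+Bw)\,\d t+\big(CZ+Dw+\wh CY+\wh Da+\sigma\big)\,\d W,\label{split}\\
\E F=\E f(Z,w)+\wh f(Y,a)+2\ip qY+2\ip\rho a,\label{splitcost}
\end{gather}
where $f(z,w)=Q[z]+2\ip{Sz}{w}+R[w]$ and $\wh f$ is formed in the same way from $\wh Q,\wh S,\wh R$. Minimizing over $w$ shows that, under (A2), both $f(z,w)$ and $\wh f(z,w)$ are at least $\alpha|z|^2$. For the control \eqref{feedback} we have $w=\Theta Z$ and $a=\wh\Theta Y+v$.

We also let the closed-loop equation start at a time $s\ge0$ from a square-integrable random variable independent of the later increments of $W$, enlarging the probability space and the filtration if necessary. The mean solves a linear ordinary differential equation, and once it is known, $X$ solves a usual linear stochastic one. So the solution exists, is unique pathwise and in law, and satisfies $\E\sup_{s\le t\le T}|X_t|^2<\infty$. In particular, the stochastic integrals in It\^o's formula for quadratic functions have mean zero.

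The three equations of \cite{WZ}, for symmetric matrices $P,\Pi$ and a vector $\eta$, are
\begin{align}
&\dot P+A^\top P+PA+C^\top PC+Q-(\Theta^0)^\top N\Theta^0=0,\label{P}\\
&\dot\Pi+\wh A^\top\Pi+\Pi\wh A+\wh C^\top P\wh C+\wh Q-(\wh\Theta^0)^\top\wh N\wh\Theta^0=0,\label{Pi}\\
&\dot\eta+\wh A^\top\eta+\wh C^\top P\sigma+\Pi b+q+(\wh\Theta^0)^\top\ell=0,\label{eta}
\end{align}
with the abbreviations
\begin{align*}
N&=R+D^\top PD, & \Theta^0&=-N^{-1}(B^\top P+D^\top PC+S),\\
\wh N&=\wh R+\wh D^\top P\wh D, & \wh\Theta^0&=-\wh N^{-1}(\wh B^\top\Pi+\wh D^\top P\wh C+\wh S),\\
\ell&=\wh B^\top\eta+\wh D^\top P\sigma+\rho, & v^0&=-\wh N^{-1}\ell,\qquad\ol\Theta^0=\wh\Theta^0-\Theta^0 .
\end{align*}
Comparing coefficients shows that \eqref{P} and \eqref{Pi} say that, for all vectors $z,w,y,a$,
\begin{align}
\dot P[z]+2\ip{Pz}{Az+Bw}+P[Cz+Dw]+f(z,w)&=N[w-\Theta^0z],\label{sqP}\\
\dot\Pi[y]+2\ip{\Pi y}{\wh Ay+\wh Ba}+P[\wh Cy+\wh Da]+\wh f(y,a)&=\wh N[a-\wh\Theta^0y].\label{sqPi}
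\end{align}

The next proposition is known \cite{SY,SYZ,WZ}. We prove it so that nothing is left to a citation.

\begin{proposition}\label{ric}
Assume {\rm(A1)--(A3)}. Equations \eqref{P} and \eqref{Pi} have unique uniformly positive definite solutions $P,\Pi\in\mathscr D_\tau$, and \eqref{eta} has a unique solution $\eta\in\mathscr D_\tau$. Moreover, $(\Theta^0,\ol\Theta^0,v^0)\in\mathbb U$.
\end{proposition}

\begin{proof}
\emph{Step 1: existence of $P$.} Choose $\varepsilon>0$ so small that $R+D^\top MD\ge\frac\alpha2I$ for every symmetric $M>-\varepsilon I$. On this open set of matrices, \eqref{P} is an ordinary differential equation whose vector field is locally bounded and locally Lipschitz, uniformly in $t$. For any solution on $[s,T]$ with values in this set, It\^o's formula and \eqref{sqP} give
\begin{equation}\label{min}
P_s[z]=\min_\Theta\ \E\Big\{\int_s^Tf(Z,\Theta Z)\,\d t+P_T[Z_T]\Big\}.
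\end{equation}
Here $\Theta$ is bounded and measurable, $\d Z=(A+B\Theta)Z\,\d t+(C+D\Theta)Z\,\d W$ with $Z_s=z$, and the minimum is attained at $\Theta^0$.

Let $P^{(T)}$ be the solution with $P^{(T)}_T=0$. By \eqref{min} it is nonnegative and bounded by the cost of $\Theta=0$, so it extends to all of $[0,T]$. Since $f(z,w)\ge\alpha|z|^2$, formula \eqref{min} also shows that $P^{(T)}_s$ is positive definite for $s<T$ and nondecreasing in $T$. By periodicity, $P^{(T+\tau)}_{s+\tau}=P^{(T)}_s$.

Inserting a stabilizer in \eqref{min} bounds $P_0^{(T)}$ independently of $T$. By the shift relation, the same bound holds at every multiple of $\tau$ in $[0,T]$. Now use \eqref{min} with $\Theta=0$ from $s$ to the next multiple of $\tau$, or to $T$ if that comes first. This bounds $P^{(T)}_s$ uniformly in $s$ and $T$. Hence $P_s=\lim_{T\to\infty}P_s^{(T)}$ exists and is periodic and positive definite. By dominated convergence it solves the integral form of \eqref{P}. Thus $P\in\mathscr D_\tau$, and continuity makes it uniformly positive definite.

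\emph{Step 2: stability and uniqueness.} Let $P\in\mathscr D_\tau$ be any uniformly positive definite solution, and let $Z$ be driven by its feedback $\Theta^0$. By \eqref{sqP}, for some $\lambda>0$,
\[
\frac{\d}{\d t}\E P[Z]=-\E f(Z,\Theta^0Z)\le-\alpha\E|Z|^2\le-\lambda\E P[Z].
\]
So $\E|Z_t|^2$ decays exponentially, and $\Theta^0$ is a stabilizer. If $P'$ is another such solution, we insert this feedback in \eqref{min} for both solutions and get
\[
(P'_s-P_s)[z]\le\E(P'_T-P_T)[Z_T]\longrightarrow0\qquad(T\to\infty).
\]
By symmetry, $P'=P$.

\emph{Step 3: $\Pi$ and $\eta$.} Steps 1 and 2 used (A2) only through $R\ge\alpha I$ and $f(z,w)\ge\alpha|z|^2$. They therefore apply to the system $[\wh A,0;\wh B,0]$ with the quadratic form $\wh f(y,a)+P[\wh Cy+\wh Da]$. By \eqref{sqPi}, this yields $\Pi$ and the stabilizer $\wh\Theta^0$.

Equation \eqref{eta} has the form $\dot\eta+(\wh A+\wh B\wh\Theta^0)^\top\eta+g=0$ with a known $g\in\mathscr B_\tau$. If $\Psi$ is the fundamental matrix of $\wh A+\wh B\wh\Theta^0$, then $\eta_0=\Psi_\tau^\top\eta_\tau+\int_0^\tau\Psi^\top g\,\d t$. Since $\Psi_\tau^k=\Psi_{k\tau}\to0$, the matrix $I-\Psi_\tau^\top$ is invertible. So exactly one solution satisfies $\eta_0=\eta_\tau$, which is the condition for periodicity.
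\end{proof}

The rest of the argument rests on the following identity.

\begin{proposition}\label{identity}
Assume {\rm(A1)--(A3)}. Along any solution of \eqref{state} with a control \eqref{feedback} from $\mathbb U$, the function $H=\E P[Z]+\Pi[Y]+2\ip\eta Y$ is locally absolutely continuous and
\begin{equation}\label{id}
\dot H+\E F=\gamma+G,
\end{equation}
where
\[
\gamma=P[\sigma]+2\ip\eta b-\wh N^{-1}[\ell],\qquad
G=\E N[w-\Theta^0Z]+\wh N[a-\wh\Theta^0Y-v^0].
\]
\end{proposition}

\begin{proof}
Apply It\^o's formula to \eqref{split} and add \eqref{splitcost}. As $CZ+Dw$ is centered, the It\^o correction is $\E P[CZ+Dw]+P[\wh CY+\wh Da+\sigma]$. By \eqref{sqP}, the terms in $(Z,w)$ add up to $\E N[w-\Theta^0Z]$. By \eqref{sqPi}, the terms quadratic in $(Y,a)$ add up to $\wh N[e]$, where $e=a-\wh\Theta^0Y$. What remains is
\[
2\ip{\dot\eta+\wh A^\top\eta+\wh C^\top P\sigma+\Pi b+q}{Y}+2\ip\ell a+P[\sigma]+2\ip\eta b,
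\]
and by \eqref{eta} this equals $2\ip\ell e+P[\sigma]+2\ip\eta b$. Finally, $\wh N[e]+2\ip\ell e=\wh N[e-v^0]-\wh N^{-1}[\ell]$.
\end{proof}

\section{Long time behavior of the closed-loop system}

Throughout this section we assume (A1) and fix $(\Theta,\ol\Theta,v)\in\mathbb U$.

\begin{proposition}\label{contr}
There are $K,\lambda>0$ such that any two closed-loop solutions $X,X'$ on $[s,\infty)$, driven by the same Brownian motion, satisfy
\[
\E|X_t-X'_t|^2\le Ke^{-\lambda(t-s)}\,\E|X_s-X'_s|^2,\qquad 0\le s\le t .
\]
\end{proposition}

\begin{proof}
Consider the auxiliary problem in which $A,\wh A,C,\wh C$ are replaced by
\[
A+B\Theta,\qquad\wh A+\wh B\wh\Theta,\qquad C+D\Theta,\qquad\wh C+\wh D\wh\Theta,
\]
the other coefficients of \eqref{state} are zero, and the running cost is $|X|^2+|u|^2$. It satisfies (A1) and (A2). By the definition of $\mathbb U$, it satisfies (A3) with the zero stabilizers. Let $\widetilde P,\widetilde\Pi$ be its Riccati solutions from Proposition \ref{ric}. Its $\eta,\Theta^0,\wh\Theta^0,v^0$ and $\gamma$ all vanish.

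By \eqref{split}, $\xi=X-X'$ is a state of the auxiliary problem for the zero control, and for this control $G=0$. So \eqref{id} reads
\[
\dot H=-\E|\xi|^2,\qquad\text{where } H=\E\widetilde P[\xi-\E\xi]+\widetilde\Pi[\E\xi].
\]
Since $\widetilde P$ and $\widetilde\Pi$ are bounded and uniformly positive definite, $H$ lies between two fixed positive multiples of $\E|\xi|^2$. Gronwall's inequality finishes the proof.
\end{proof}

Let $\mathcal P_2$ be the set of probability measures on $\R^n$ with finite second moment. The Wasserstein distance $w_2(\nu,\nu')$ is the infimum of $(\E|\xi-\xi'|^2)^{1/2}$ over all pairs with $\xi\sim\nu$ and $\xi'\sim\nu'$. The space $(\mathcal P_2,w_2)$ is complete \cite[Theorem 6.18]{Vi}.

Write $\Gamma_{s,t}\nu$ for the law at time $t$ of the closed-loop solution started with law $\nu$ at time $s$. The map $\Gamma_{s,t}$ is in general not linear. Uniqueness in law and periodicity give
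\[
\Gamma_{r,t}\Gamma_{s,r}=\Gamma_{s,t},\qquad\Gamma_{s+\tau,t+\tau}=\Gamma_{s,t}\qquad(s\le r\le t).
\]

\begin{proposition}\label{measure}
There is a unique $\tau$-periodic family $(\mu_t)_{t\ge0}$ in $\mathcal P_2$ with $\Gamma_{s,t}\mu_s=\mu_t$ for all $s\le t$. Its second moments are bounded, and
\begin{equation}\label{conv}
\lim_{t\to\infty}w_2(\Gamma_{s,t}\nu,\mu_t)=0\qquad\text{for all } s\ge0,\ \nu\in\mathcal P_2 .
\end{equation}
\end{proposition}

\begin{proof}
Taking the infimum over initial pairs in Proposition \ref{contr} gives
\begin{equation}\label{w2}
w_2(\Gamma_{s,t}\nu,\Gamma_{s,t}\nu')^2\le Ke^{-\lambda(t-s)}w_2(\nu,\nu')^2 .
\end{equation}
Thus $\Gamma_{0,\tau}^k=\Gamma_{0,k\tau}$ is a strict contraction for large $k$, and $\Gamma_{0,\tau}$ has a unique fixed point $\mu_0$. The required family is then $\mu_t=\Gamma_{0,t}\mu_0$, and there is no other. Its second moment is continuous and periodic, hence bounded. Taking $\nu'=\mu_s$ in \eqref{w2} gives \eqref{conv}.
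\end{proof}

In particular, $\Gamma_{r,r+k\tau}\delta_x\to\mu_r$ as $k\to\infty$, for all $r\in[0,\tau)$ and $x\in\R^n$. This limit is how the \emph{periodic measure} of the triple is defined in \cite[Proposition 3.5 and Definition 3.8]{WZ}, so $\mu$ is that measure. We denote the mean and the covariance matrix of $\mu_t$ by $y_t$ and $\Sigma_t$.

\section{Ergodic optimal control problem}

We can now prove \cite[Theorem 4.6]{WZ}.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}, and let $P,\Pi,\eta$ be given by Proposition \ref{ric}. For every $x\in\R^n$, Problem {\rm(CL-MFLQE)} is solved by the triple $(\Theta^0,\ol\Theta^0,v^0)$, and
\begin{equation}\label{value}
V(x)=\frac1\tau\int_0^\tau\Big(\ip{P_t\sigma_t}{\sigma_t}+2\ip{\eta_t}{b_t}-\ip{\wh N_t^{-1}\ell_t}{\ell_t}\Big)\,\d t .
\end{equation}
A triple $(\Theta,\ol\Theta,v)\in\mathbb U$, with periodic measure $\mu$ of mean $y$, is optimal if and only if for almost every $t\ge0$
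\begin{equation}\label{opt}
\int_{\R^n}\big|(\Theta_t-\Theta^0_t)(z-y_t)\big|^2\mu_t(\d z)=0
\qquad\text{and}\qquad
v_t-v^0_t+(\wh\Theta_t-\wh\Theta^0_t)y_t=0 .
\end{equation}
\end{theorem}

\begin{proof}
Fix a triple in $\mathbb U$, let $X$ start from $x$, and put $\Delta=\Theta-\Theta^0$. Integrating \eqref{id} gives
\begin{equation}\label{int}
J_T(x,u)=H_0-H_T+\int_0^T(\gamma_t+G_t)\,\d t,
\end{equation}
where
\[
G=\operatorname{tr}\big(\Delta^\top N\Delta\operatorname{Cov}X\big)+\wh N\big[(\wh\Theta-\wh\Theta^0)\E X+v-v^0\big].
\]
Let $G^\mu$ be the same expression with $(y,\Sigma)$ in place of $(\E X,\operatorname{Cov}X)$. It is $\tau$-periodic.

By Proposition \ref{measure}, the $w_2$-distance from the law of $X_t$ to $\mu_t$ tends to zero, and $\mu_t$ has bounded second moments. By the Cauchy--Schwarz inequality, $\E X_t$ and $\operatorname{Cov}X_t$ are therefore bounded and differ from $y_t$ and $\Sigma_t$ by $o(1)$. Hence $H$ is bounded and $G_t-G^\mu_t\to0$. Dividing \eqref{int} by $T$, we see that $J_T(x,u)/T$ converges and
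\[
\mathcal E(x,u)=\frac1\tau\int_0^\tau\gamma_t\,\d t+\frac1\tau\int_0^\tau G^\mu_t\,\d t .
\]
The first term is the right side of \eqref{value}. Since $N,\wh N\ge\alpha I$, the second is nonnegative, and it vanishes exactly when \eqref{opt} holds almost everywhere. The triple $(\Theta^0,\ol\Theta^0,v^0)$ satisfies \eqref{opt} and belongs to $\mathbb U$ by Proposition \ref{ric}.
\end{proof}

\begin{remark}
In \cite{WZ} the conditions \eqref{opt} are written for $t\ge0$. As necessary conditions they can only be meant almost everywhere, because changing $v$ on a null set of times changes neither the state nor the cost.
\end{remark}

\section{An example}

The following example exhibits a whole family of optimal feedbacks. It also shows why we work with the maps $\Gamma_{s,t}$ rather than with transition probabilities.

\begin{example}
Let $n=m=1$, $\tau=2\pi$ and
\[
\d X=(u+2\sin t)\,\d t+\d W,\qquad F=4X^2-3(\E X)^2+u^2 .
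\]
Assumptions (A1)--(A3) hold, and the stabilizers are the functions in $\mathscr B_{2\pi}$ with negative average. Equations \eqref{P}--\eqref{eta} give $P=2$, $\Pi=1$ and $\eta=\sin t+\cos t$. Hence $\Theta^0=-2$, $\wh\Theta^0=-1$, $v^0=-\eta$ and
\[
V(x)=\frac1{2\pi}\int_0^{2\pi}\big(2+4\eta\sin t-\eta^2\big)\,\d t=3 .
\]
The noise is additive, so $\Sigma_t>0$ for every triple, and the first condition in \eqref{opt} forces $\Theta=-2$. The second makes $y$ the periodic solution of $\dot y=-y-\eta+2\sin t$, namely $y=-\cos t$. The optimal triples are therefore exactly those with
\[
\Theta=-2,\qquad\int_0^{2\pi}\wh\Theta_t\,\d t<0,\qquad v_t=\wh\Theta_t\cos t-\sin t ,
\]
up to null sets. Each of them has the Gaussian periodic measure $\mu_t$ with mean $-\cos t$ and variance $1/4$.

For the triple $(\Theta^0,\ol\Theta^0,v^0)$, the law $\Gamma_{0,t}\delta_x$ has mean $e^{-t}(x+1)-\cos t$ and variance $(1-e^{-4t})/4$. The mixture $\int\Gamma_{0,t}\delta_x\,\mu_0(\d x)$ thus has variance $(1+e^{-2t}-e^{-4t})/4$, and differs from $\mu_t$ for every $t>0$. So the linear invariance relation \cite[(3.2)]{WZ} can fail in the presence of mean-field terms. The relation that does hold is $\Gamma_{s,t}\mu_s=\mu_t$, and as the proof above shows, the main theorem of \cite{WZ} is unaffected.
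\end{example}

\end{document}
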